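# Sharp Analysis of Neural Network Pruning Without Specialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized networks are often compressed by deleting hidden nodes and reweighting the survivors. In the sigmoidal (erf) teacher-student setup, Acharyya et al. showed that a Determinantal Point Process (DPP) prunes a student of width $K$ to the teacher's width $M$ at no cost in generalization error (GE). They assume that every student node is an exact copy of a teacher node. We determine how much of this guarantee survives when the student is only known to have GE at most $\epsilon$. For $M\le k<K$ and large input dimension, the worst-case GE of the best reweighted $k$-node sub-network is

$$\Theta\big(\epsilon^{1/r}\big),\qquad r=\left\lceil \frac{K-M+1}{k-M+1}\right\rceil ,$$

with constants that depend only on $M$. Thus deleting one node can cost half of the digits of accuracy, while half of the surplus nodes can always be deleted for the same price. Edge pruning with equally many weights cannot improve the exponent. DPP pruning attains the optimal exponent near exact specialization, but elsewhere it can be exponentially worse than random pruning.

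## 1 Introduction

Networks are usually trained with more hidden nodes than the task requires, and the surplus is pruned afterwards. The teacher-student setup makes the surplus measurable: a teacher with $M$ hidden nodes produces the labels, and a student with $K>M$ nodes learns them.

Acharyya et al. [1] used this setup to analyze DIVNET [2], which samples a diverse set of nodes from a DPP and refits their outgoing weights. They proved that DIVNET finds $M$ nodes with zero GE, and they interpret these nodes as a winning lottery ticket [3]. The proof rests on a *specialization ansatz*, under which the student consists of $K/M$ identical copies of each teacher node. A student trained for a finite time need not have this form. What one can measure is that its GE is small, so we ask what small GE alone guarantees.

Our contributions are as follows.

- We prove that every student with GE at most $\epsilon\le1$ contains $k$ nodes with reweighted GE at most $13M^2\epsilon^{1/r}$. Nothing is assumed about the student's weights or the input dimension (Theorem 1).
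- For every $K$, $k$ and $\epsilon\le 1$, we construct a student in which any $k$ nodes have GE at least $\epsilon^{1/r}/114$ under any reweighting (Theorem 2).
- We compare the standard methods with this limit. Random pruning with restarts nearly attains it. DIVNET has the optimal local exponent $1/2$ near the ansatz and can fail away from it (Theorems 3–5).
- We show that no edge mask with the same number of weights achieves a better worst-case exponent (Theorem 6).

## 2 Related Work

**Guarantees for Pruning Methods:** The closest work is [1], which builds on the statistical mechanics of online learning [4, 5]. Greedy node selection has polynomial, and sometimes exponential, error rates in the number of retained nodes [6, 7]. Reweighted selection has also been analyzed through weak submodularity [8]. These guarantees involve the geometry or conditioning of the given network, whereas Theorem 1 involves only its width and GE. Other work concerns random networks, through their compression [9] or the gap between node and edge pruning [10, 11].

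**Theoretical Advances on Specialization:** Students with exactly zero error are described by identifiability theorems [12, 13, 14]. For positive error, Zhou, Ge and Jin [15] show that every teacher node has a student node within angle $O(\epsilon^{1/3})$. They use the absolute value activation and nonnegative outgoing weights, which prevents nodes from cancelling. We allow arbitrary cancellation. In finite mixture models, estimation rates are known to depend on the number of surplus components [16, 17, 18], and our polynomial test functions follow that literature. These works do not determine the error of the best $k$-node sub-network. To our knowledge its exponent was not previously known.

**Mathematical Tools:** Multiplying test functions that vanish on parts of a point set is Castelnuovo's classical argument, and points on a rational normal curve are its extremal case (see [19] for related questions). We prove a dimension-free quantitative version for the arcsine kernel. To serve all teacher nodes at once we need a selection lemma. Its case $r=2$ follows from Suksompong's theorem on agreeable sets [20], and its prime case from the generalized Kneser theorem of Sarkaria [21] (see also [22, 23]). We include a proof along the lines of [22].

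## 3 Preliminaries

**Teacher-Student Setup:** We absorb the factor $1/\sqrt N$ of [1] into the weights. The teacher and the student are

$$f^*(x)=v^*\sum_{m=1}^M g(w_m^*\cdot x),\qquad f(x)=\sum_{i=1}^K v_i\,g(w_i\cdot x).$$

Write $\|h\|^2=\frac12\mathbb E[h(x)^2]$, so that the GE of $f$ is $\epsilon(f)=\|f-f^*\|^2$. Euclidean norms of vectors and tensors are written $|\cdot|$. We assume:

- **(A1)** The input is $x\sim\mathcal N(0,I_N)$.
- **(A2)** The activation is $g(z)=\operatorname{erf}(z/\sqrt2)$.
- **(A3)** The vectors $w_m^*$ are orthonormal. By scaling, $v^*=1$.
- **(A4)** The student has $K>M$ nodes, with arbitrary $w_i\in\mathbb R^N$ and $v_i\in\mathbb R$.

The closed forms in [1] use (A1)–(A3). Assumption (A4) replaces the ansatz.

**Reweighting:** Suppose the nodes $S\subseteq[K]$ are kept, and let $P_S$ be the orthogonal projection onto the span of their output functions. The reweighting of [2] replaces each deleted node by its least squares fit from $S$. At the population level it returns $P_Sf$. Define

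$$\hat\epsilon(S)=\|P_Sf-f^*\|^2,\qquad \bar\epsilon(S)=\|P_Sf^*-f^*\|^2 .$$

Thus $\hat\epsilon(S)$ is the GE after this reweighting, and $\bar\epsilon(S)$ is the least GE over all outgoing weights on $S$. By Pythagoras,

$$\bar\epsilon(S)\le\hat\epsilon(S)\le\bar\epsilon(S)+\epsilon(f).\tag{1}$$

We prove upper bounds for $\hat\epsilon$ and lower bounds for $\bar\epsilon$.

**DPP Node Pruning:** As in the proofs of [1], DIVNET draws a $k$-set $S$ with probability proportional to $\det Q_S$, where $Q_{ij}=w_i\cdot w_j$. It then reweights.

## 4 GE of Pruned Network Without Specialization

### 4.1 Optimal Node Pruning

For $M\le k<K$, put

$$r=\left\lceil\frac{K-M+1}{k-M+1}\right\rceil\ge2.\tag{2}$$

**Theorem 1.** *Assume (A1)–(A4) and $\epsilon(f)\le\epsilon\le1$. For every $M\le k<K$ there is a set $S$ of $k$ nodes with*

$$\hat\epsilon(S)\le 13M^2\,\epsilon^{1/r}.$$

**Proof Idea of Theorem 1:** Let $D_m(S)$ be the squared distance from teacher node $m$ to the span of the nodes in $S$. The arcsine form of the GE implies $D_m(S\cup T)\ge\frac29D_m(S)D_m(T)$. So if the student is split into $r$ parts in any way, one part explains teacher node $m$ to error $O(\epsilon^{1/r})$. Different teacher nodes may favor different parts, and the union of those parts may be the whole student. A Borsuk–Ulam argument finds one set of $M+\lfloor (K-M)/r\rfloor$ nodes that serves all of them (details in Appendices B–D).

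**Theorem 2.** *Assume (A1)–(A3). Let $M\le k<K$, $N\ge k+1$ and $0<\epsilon\le1$. There is a student of width $K$ with $\epsilon(f)\le\epsilon$ such that every set $S$ of at most $k$ nodes has*

$$\bar\epsilon(S)\ge\epsilon^{1/r}/114 .$$

*Its outgoing weights do not depend on $\epsilon$, and each $w_i$ tends to a teacher vector as $\epsilon\to0$.*

**Proof Idea of Theorem 2:** Copy $M-1$ teacher nodes exactly. Place the other student nodes on a curve of degree $k-M+1$ and size $\delta$ through the remaining teacher node. Together they reproduce that node up to Taylor terms of order $r$, so the GE is of order $\delta^{2r}$. Any $k-M+1$ of them lie in a hyperplane that misses it by about $\delta$, which costs order $\delta^2$.

**Remark 1.** Theorem 1 holds for every teacher with linearly independent node functions and nonzero outgoing weights, with a constant depending only on the teacher (Appendix C).

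**Remark 2.** The activation matters. For $\sigma=\mathrm{ReLU}$,

$$\sigma(x_1+x_2)=\sigma(-x_1-x_2)+\sum_{i=1}^2[\sigma(x_i)-\sigma(-x_i)].$$

The five nodes on the right are linearly independent. This student has zero GE, and none of its proper sub-networks does (compare [15, Claim 1]).

**Connection to Lottery Ticket Hypothesis:** The two theorems determine how large a winning ticket must be.

**Corollary 1.** *Let $N\ge K$, $0<\epsilon\le\eta\le(114M)^{-2}$ and $\rho=\ln(1/\eta)/\ln(1/\epsilon)$. Let $k\ge M$ be the least integer such that every student of width $K$ and GE at most $\epsilon$ has $k$ nodes with $\hat\epsilon(S)\le\eta$. Then*

$$\tfrac12\rho\,(K-M+1)\le k-M+1\le1+4\rho\,(K-M).$$

So keeping a fraction $\rho$ of the digits of accuracy requires, in the worst case, a fraction $\Theta(\rho)$ of the surplus nodes. For the widths $M=5$, $K=20$ simulated in [1], the exponents are:

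| Nodes kept $k$ | 5 | 6 | 7 | 8–9 | 10–11 | 12–19 |
|---|---|---|---|---|---|---|
| Exponent $1/r$ | 1/16 | 1/8 | 1/6 | 1/4 | 1/3 | 1/2 |

### 4.2 Comparing Node Pruning Methods

Theorem 1 is an existence statement. Random pruning finds almost as small a sub-network.

**Theorem 3.** *Assume (A1)–(A4) and $\epsilon(f)\le\epsilon\le1$. Let $r\ge2$ be any integer and $\Lambda=\ln(2r^M)$. Keep each node independently with probability $1/r$. With probability at least $r^{-M}/2$, the kept set satisfies*

$$|S|\le K/r+\sqrt{2\Lambda K/r}+\Lambda\qquad\text{and}\qquad\hat\epsilon(S)\le13M^2\epsilon^{1/r}.$$

**Proof Idea of Theorem 3:** Each teacher node is served with probability at least $1/r$, and these events are positively correlated.

**Remark 3.** For fixed $M$ and $r$, the size is optimal up to a factor $1+o(1)$ as $K\to\infty$, by Theorem 2. Only $O(r^M)$ restarts are needed, whatever $K$ and $N$ are. The teacher is not needed to choose among them. If some restart succeeds, the set of admissible size that best fits the student has GE at most $30M^2\epsilon^{1/r}$.

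We turn to DIVNET. Let $K=ZM$ with $Z\ge2$. Call a student *$\zeta$-specialized* if its nodes split into groups $G_1,\dots,G_M$ of size $Z$ such that $|w_i-w_m^*|\le\zeta$ and $|v_i-1/Z|\le\zeta$ for $i\in G_m$. The ansatz of [1] is the case $\zeta=0$.

**Theorem 4.** *Assume (A1)–(A4). There are $\zeta_0,c,C>0$, depending only on $M$ and $Z$, such that:*

*(a) On every $\zeta_0$-specialized student, DIVNET with $k=M$ has $\mathbb E\,\hat\epsilon(S)\le C\sqrt{\epsilon(f)}$.*

*(b) If $N\ge K$, then for every $\zeta>0$ there are $\zeta$-specialized students with arbitrarily small positive GE in which every $S\ne[K]$ has $\bar\epsilon(S)\ge c\sqrt{\epsilon(f)}$.*

**Theorem 5.** *Assume (A1)–(A3). Let $n\ge1$, $K=2nM$, $k=K/2$ and $N\ge(n+2)M$. There is a student with GE at most $M2^{-n}$ on which:*

*(a) a uniformly random $k$-set has $\mathbb E\,\hat\epsilon(S)\le Me^{-n/4}$;*

*(b) DIVNET has $\bar\epsilon(S)\ge M/120$ with probability at least $0.99$.*

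**Proof Idea of Theorems 4 and 5:** Near the ansatz the outgoing weights are positive, so a group of radius $\theta$ cannot cancel its second moment. This forces $\theta^2=O(\sqrt{\epsilon(f)})$, and one node per group suffices. A regular simplex around each teacher node shows that this is tight. Away from the ansatz, the differences between nearly identical nodes can carry the signal. A DPP treats such nodes as redundant and keeps at most one of them.

**Observations:** The lossless ticket of [1] fails to exist for some students in every neighborhood of the ansatz. The advantage of DPP over random pruning, proved in [1] for $k\le M$ under the ansatz, does not extend to general students and budgets.

### 4.3 Comparing Node and Edge Pruning Methods

Keeping $k$ nodes keeps $kN$ first-layer edges. We now allow any mask with that many edges, distributed arbitrarily among the nodes.

**Theorem 6.** *Assume (A1)–(A2), and let $M\le k<K$ and $r$ be as in (2). There are $c>0$ and an integer $d$, depending only on $K$, with the following property. For every multiple $N$ of $d$ and every $0<\epsilon\le1$, there are a teacher satisfying (A3) and a student of width $K$ and GE at most $\epsilon$ such that keeping at most $kN$ first-layer edges, with any outgoing weights, gives GE at least $c\,\epsilon^{1/r}$.*

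**Proof Idea of Theorem 6:** Rotate the example of Theorem 2 so that it is spread evenly over the input coordinates. At most $k$ nodes can remain nearly intact. By the product inequality, each of the other nodes reduces the error by at most a constant factor.

Node pruning is a special case of such masks. Hence $1/r$ is the exact worst-case exponent for edge pruning with reweighting as well.

## 5 Discussion and Future Work

Small GE alone forces a sigmoidal student to contain good sub-networks, and (2) says exactly how good they are. Several questions remain. The constants in Theorems 1 and 2 differ by a factor of order $M^2$. Our lower bounds are worst-case constructions, and we do not claim that SGD produces them. The students in Theorems 2, 5 and 6 use large outgoing weights of both signs, although those in Theorem 4(b) have exactly the outgoing weights of the ansatz. It would also be useful to find the set in Theorem 1 in time polynomial in $M$ and $K$, and to treat biases, other sigmoids and deeper networks.

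## References

[1] R. Acharyya, A. Chattoraj, B. Zhang, S. Das, D. Štefankovič. Statistical mechanical analysis of neural network pruning. UAI, 2021. arXiv:2006.16617.

[2] Z. Mariet, S. Sra. Diversity networks. ICLR, 2016.

[3] J. Frankle, M. Carbin. The lottery ticket hypothesis. ICLR, 2019.

[4] D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E, 1995.

[5] S. Goldt, M. Advani, A. Saxe, F. Krzakala, L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. NeurIPS, 2019.

[6] M. Ye et al. Good subnetworks provably exist: pruning via greedy forward selection. ICML, 2020.

[7] M. Ye, L. Wu, Q. Liu. Greedy optimization provably wins the lottery. NeurIPS, 2020.

[8] M. El Halabi, S. Srinivas, S. Lacoste-Julien. Data-efficient structured pruning via submodular optimization. NeurIPS, 2022.

[9] M. H. Amani, S. Bombari, M. Mondelli, R. Pukdee, S. Rini. Sharp asymptotics on the compression of two-layer neural networks. arXiv:2205.08199.

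[10] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis. ICML, 2020.

[11] D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.

[12] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks, 1992.

[13] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks. ICML, 2021.

[14] F. Martinelli et al. Expand-and-Cluster: parameter recovery of neural networks. arXiv:2304.12794.

[15] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021. arXiv:2102.02410.

[16] J. Chen. Optimal rate of convergence for finite mixture models. Ann. Statist., 1995.

[17] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist., 2018.

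[18] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

[19] D. Eisenbud, M. Green, J. Harris. Cayley–Bacharach theorems and conjectures. Bull. AMS, 1996.

[20] W. Suksompong. Assigning a small agreeable set of indivisible items to multiple players. IJCAI, 2016. arXiv:1606.08077.

[21] K. S. Sarkaria. A generalized Kneser conjecture. J. Combin. Theory B, 1990.

[22] G. M. Ziegler. Generalized Kneser coloring theorems with combinatorial proofs. Invent. Math., 2002.

[23] C. Lange, G. M. Ziegler. On generalized Kneser hypergraph colorings. arXiv:math/0504607.

[24] J. Borwein, M. Chamberland. Integer powers of arcsin. Int. J. Math. Math. Sci., 2007.

[25] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

[26] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

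[27] A. Dold. Simple proofs of some Borsuk–Ulam results. Contemp. Math. 19, 1983.

## Appendix A: GE in Two Layer Network

The map $w\mapsto u=w/\sqrt{1+|w|^2}$ is a bijection from $\mathbb R^N$ to the open unit ball. We identify a node with its point $u$ and write $\phi(u)$ for the function $x\mapsto g(w\cdot x)$. The teacher nodes are $u_m^*=w_m^*/\sqrt2$. The arcsine formula [4] reads

$$\langle\phi(u),\phi(u')\rangle=\kappa(u\cdot u'),\qquad \kappa(t)=\frac{\arcsin t}{\pi}=\sum_{\ell\text{ odd}}a_\ell t^\ell .$$

Here $a_\ell>0$, $a_1=1/\pi$ and $\sum_\ell a_\ell=1/2$. Therefore every finite combination satisfies

$$\Big\|\sum_ic_i\phi(u_i)\Big\|^2=\sum_{\ell\text{ odd}}a_\ell\Big|\sum_ic_iu_i^{\otimes\ell}\Big|^2.\tag{3}$$

Orthogonal points give orthogonal functions. The expansion also shows that $\phi$ is smooth, with first and second derivatives bounded independently of $N$ on $|u|\le0.9$.

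For a finite set $A$ of points, let $D_m(A)$ be the squared distance from $\phi(u_m^*)$ to the span of $\phi(A)$. It is nonincreasing in $A$, and $D_m(\emptyset)=\kappa(1/2)=1/6$.

We use two tests. If $y$ is a unit vector orthogonal to all points of $S$, the term $\ell=1$ of (3) gives

$$D_m(S)\ge\frac{(y\cdot u_m^*)^2}{\pi},\qquad \bar\epsilon(S)\ge\frac1\pi\Big(\sum_{m=1}^M y\cdot u_m^*\Big)^2.\tag{4}$$

If $F(u)=\sum_{\ell\text{ odd}} T_\ell\cdot u^{\otimes\ell}$ is an odd polynomial, then (3) and Cauchy–Schwarz give

$$\Big|\sum_iv_iF(u_i)-\sum_mF(u_m^*)\Big|\le\Big(\sum_\ell |T_\ell|^2/a_\ell\Big)^{1/2}\sqrt{\epsilon(f)}.\tag{5}$$

## Appendix B: Properties of the Arcsine Kernel

**Lemma 1.** *For all finite sets $A,B,C$ of points,*

$$D_m(A\cup B\cup C)\ge\tfrac43\,D_m(A)\,D_m(B)\,D_m(C).$$

*Proof.* Write $\kappa^3=\sum_{\ell\text{ odd}}a'_\ell t^\ell$. We first show that $a'_\ell\le\frac34a_\ell$, by rederiving the classical series for $\arcsin^3$ [24].

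Under $t=\sin s$, the operator $(1-t^2)\partial_t^2-t\partial_t$ becomes $\partial_s^2$. It therefore sends $\kappa$ to $0$ and $\kappa^3$ to $6\kappa/\pi^2$. Comparing coefficients,

$$(\ell+1)(\ell+2)a_{\ell+2}=\ell^2a_\ell,\qquad(\ell+1)(\ell+2)a'_{\ell+2}=\ell^2a'_\ell+6a_\ell/\pi^2 .$$

Thus $a'_{\ell+2}/a_{\ell+2}=a'_\ell/a_\ell+6/(\pi\ell)^2$. Since $a'_1=0$ and $\sum_{\ell\text{ odd}}\ell^{-2}=\pi^2/8$, the claim follows.

The vectors $\phi(u)^{\otimes3}$ have inner products $\kappa(u\cdot u')^3$, so they satisfy (3) with $a'_\ell$ in place of $a_\ell$. Hence, for any coefficients indexed by $u\in A\cup B\cup C$,

$$\Big\|\phi(u_m^*)^{\otimes3}-\sum_uc_u\phi(u)^{\otimes3}\Big\|^2\le\frac34\Big\|\phi(u_m^*)-\sum_uc_u\phi(u)\Big\|^2 .$$

Apply the orthogonal projection $(I-P_A)\otimes(I-P_B)\otimes(I-P_C)$ to the vector on the left. It annihilates every term of the sum, and the image of the first term has squared norm $D_m(A)D_m(B)D_m(C)$. Minimizing the right side over the $c_u$ proves the lemma. ∎

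Put $\Delta_m=\frac29D_m$. Taking $C=\emptyset$ gives

$$\Delta_m(A\cup B)\ge\Delta_m(A)\,\Delta_m(B).\tag{6}$$

Let $B_m=\{u_j^*:j\ne m\}$. By orthogonality, $D_m(B_m)=1/6$. Any network $h$ with node set $A$ therefore satisfies

$$\epsilon(h)\ge D_m(A\cup B_m)\ge D_m(A)/27=\Delta_m(A)/6.\tag{7}$$

## Appendix C: Proof of the Theorems

The proofs use Lemmas 2 and 3, which are stated and proved in Appendix D.

**Proof of Theorem 1.** By (2), $r(k-M+1)>K-M$, so $M+\lfloor(K-M)/r\rfloor\le k$. By (6), Lemma 2 applies to the functions $\Delta_m$ on subsets of $[K]$. After adding nodes if necessary, we obtain a $k$-set $S$ with

$$\Delta_m(S)\le\Delta_m([K])^{1/r}\quad\text{for all }m.\tag{8}$$

By (7), $\Delta_m([K])\le6\epsilon$. The triangle inequality and $r\ge2$ give

$$\bar\epsilon(S)\le\Big(\sum_m\sqrt{D_m(S)}\Big)^2\le\tfrac92M^2(6\epsilon)^{1/r}\le12M^2\epsilon^{1/r}.\tag{9}$$

Now use (1) and $\epsilon\le\epsilon^{1/r}$. ∎

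For Remark 1, define $\Delta_m=\frac43D_m(\emptyset)D_m$. Then (6) is unchanged, and (7) becomes $\epsilon(f)\ge(v_m^*)^2D_m(B_m)\Delta_m([K])$ with $D_m(B_m)>0$. The rest of the proof is the same, with weights $|v_m^*|$ in (9).

**Proof of Theorem 2.** Put $q=k-M+1$ and $n=K-M+1$, so that $n>q(r-1)$. Choose $\delta>0$ with $18\delta^2=\epsilon^{1/r}$. Since $N\ge M+q$, we can form the curve $u(t)$ of Lemma 3 through $u_1^*$. Fix distinct $t_1,\dots,t_n\in(0,\tau)$, where $\tau$ is chosen below and depends only on $q$.

The student has the nodes $u(t_j)$ with the outgoing weights $c_j$ of Lemma 3, and the nodes $u_2^*,\dots,u_M^*$ with outgoing weight $1$. By that lemma, its GE is at most $\epsilon/2$.

*Claim.* If $|S|\le k$, there are an index $m$ and a unit vector $y\in\operatorname{span}(w_1^*,\dots,w_M^*,b_1,\dots,b_q)$ such that $y$ is orthogonal to $S$ and to $B_m$, and $(y\cdot u_m^*)^2\ge\delta^2/2$.

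If $S$ omits $u_m^*$ for some $m\ge2$, take $y=w_m^*$. Otherwise $S$ contains at most $q$ curve nodes. Choose a $q$-set $J\subseteq[n]$ containing their indices, and write

$$P(t)=\prod_{j\in J}(t-t_j)=\sum_{i=0}^q\beta_it^i,\qquad \tilde y=\sqrt2\,\delta P(1)\,w_1^*-\sum_{i=1}^q\frac{\beta_i}{\lambda_i}\,b_i .$$

Then

$$\tilde y\cdot u(t)=\delta P(1)-\delta\sum_{i=1}^q\beta_i(1-t^i)=\delta P(t).$$

So $\tilde y$ is orthogonal to $S$ and $B_1$, and $\tilde y\cdot u_1^*=\delta P(1)$. We have $\beta_q=\lambda_q=1$. As $\tau\to0$, the other $\beta_i$ tend to $0$. Hence $P(1)\to1$ and $|\tilde y|^2\to1+2\delta^2\le10/9$, uniformly in $J$ and $\delta$. For small enough $\tau$, the vector $y=\tilde y/|\tilde y|$ proves the claim.

By (4),

$$\bar\epsilon(S)\ge\frac{\delta^2}{2\pi}=\frac{\epsilon^{1/r}}{36\pi}\ge\frac{\epsilon^{1/r}}{114}.$$

The $c_j$ do not depend on $\delta$, and $u(t_j)\to u_1^*$ as $\delta\to0$. ∎

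**Proof of Corollary 1.** The lower bound is trivial if $k=K$. Otherwise Theorem 2 gives $\epsilon^{1/r}\le114\eta\le\sqrt\eta$. Hence $r\le2/\rho$, and (2) gives the lower bound.

The upper bound is trivial if $\rho>1/4$. Otherwise put $r_0=\lfloor1/(2\rho)\rfloor\ge\max\{2,1/(4\rho)\}$. For the budget $M+\lfloor(K-M)/r_0\rfloor$, the value of (2) is at most $r_0$. Theorem 1 then gives GE at most $13M^2\epsilon^{2\rho}=13M^2\eta^2\le\eta$. ∎

**Proof of Theorem 3.** Let $E_m$ be the event $\Delta_m(S)\le\Delta_m([K])^{1/r}$. Color the nodes independently and uniformly with $r$ colors. By (6), at least one color class satisfies this inequality. Each class is distributed as $S$, so $\mathbb P(E_m)\ge1/r$.

The events $E_m$ are increasing in $S$. Harris's inequality [25] states that increasing events are positively correlated under a product measure. Thus (8) holds with probability at least $r^{-M}$. By Bernstein's inequality, the size bound fails with probability at most $e^{-\Lambda}=r^{-M}/2$. Equations (9) and (1) finish the proof. ∎

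For Remark 3, let $S$ satisfy (9) and let $S'$ fit $f$ at least as well. Then

$$\|P_{S'}f-f^*\|\le\|P_Sf-f\|+\sqrt\epsilon\le\sqrt{\bar\epsilon(S)}+2\sqrt\epsilon,$$

and $(\sqrt{12}+2)^2<30$.

**Proof of Theorem 4.** All constants below depend only on $M$ and $Z$.

(a) Let $\theta=\max_m\max_{i\in G_m}|u_i-u_m^*|$. Choose an orthonormal basis for the span of all teacher and student vectors, beginning with $w_1^*,\dots,w_M^*$. It has at most $K+M$ elements. In the corresponding coordinates $z_j$, define the odd polynomial

$$F(z)=\Big(\sum_{m\le M}z_m\Big)\Big[\sum_{j>M}z_j^2+\sum_{j<m\le M}z_j^2z_m^2+\Big(\sum_{m\le M}z_m^2-\tfrac12\Big)^2\Big].$$

At $z=u_m^*+h$, the first factor is $1/\sqrt2+O(|h|)$, and the bracket is

$$\sum_{j>M}h_j^2+\tfrac12\sum_{j\le M,\,j\ne m}h_j^2+2h_m^2+O(|h|^3).$$

So $F(u_m^*)=0$, and $F(u_m^*+h)\ge|h|^2/4$ for small $h$. For small $\zeta_0$ we also have $v_i\ge1/(2Z)$. Then (5) gives

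$$\theta^2/(8Z)\le\sum_iv_iF(u_i)\le C\sqrt{\epsilon(f)}.\tag{10}$$

If $S$ has one node in each group, then $\bar\epsilon(S)\le C\theta^2$ by smoothness of $\phi$. For small $\zeta_0$, such a set has $\det Q_S\ge1/2$.

Any other $M$-set contains two weight vectors at distance $O(\theta)$. Subtracting one from the other and applying Hadamard's inequality gives $\det Q_S\le C\theta^2$. These sets therefore have total probability $O(\theta^2)$, and each has $\bar\epsilon(S)\le M/6$.

Thus $\mathbb E\,\bar\epsilon(S)\le C\theta^2$. Since $\epsilon(f)$ is bounded on $\zeta_0$-specialized students, (1) and (10) prove (a).

(b) For each $m$, take unit vectors $s_{m,1},\dots,s_{m,Z}$ with sum zero and pairwise inner products $-1/(Z-1)$. Place these $M$ simplices in mutually orthogonal subspaces that are orthogonal to the teacher. This uses $K$ dimensions in total.

Give the student the nodes $u_m^*+\delta s_{m,j}$, each with outgoing weight $1/Z$. The first-order Taylor terms cancel, so $\epsilon(f)\le C\delta^4$. For small $\delta>0$ the student is $\zeta$-specialized, and $\epsilon(f)>0$ by (10).

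Suppose $S$ omits node $(m,j)$. The vector $\sqrt2\,\delta w_m^*+(Z-1)s_{m,j}$ is orthogonal to every other student node and to $B_m$. Its length is at most $Z$, and its inner product with $u_m^*$ is $\delta$. By (4), $\bar\epsilon(S)\ge\delta^2/(\pi Z^2)\ge c\sqrt{\epsilon(f)}$. ∎

**Proof of Theorem 5.** Choose orthonormal $b_1,\dots,b_M$ orthogonal to the teacher, and distinct $t_1,\dots,t_n\in(0,\tau)$. For each $m$, form the cluster of nodes $u_m^*+\frac16(1-t_j)b_m$ with the outgoing weights of Lemma 3. Add $k$ idle nodes with outgoing weight zero, whose incoming vectors are orthonormal and orthogonal to all the preceding vectors.

Suppose $S$ contains $J_m$ nodes of cluster $m$. Lemma 3 with $q=1$ and $\delta=1/6$ gives $D_m(S)\le2^{-J_m-1}$, and this bound also holds when $J_m=0$. By orthogonality, $\bar\epsilon(S)=\sum_mD_m(S)$ and $\epsilon(f)\le M2^{-n-1}$.

(a) The expectation of a convex function of a sample sum is no larger without replacement than with replacement [26, Theorem 4]. Each cluster holds a fraction $1/(2M)$ of the nodes, so

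$$\mathbb E\,2^{-J_m}\le\Big(1-\frac1{4M}\Big)^{nM}\le e^{-n/4}.$$

By (1), $\mathbb E\,\hat\epsilon(S)\le\frac M2e^{-n/4}+M2^{-n-1}\le Me^{-n/4}$.

(b) As $\tau\to0$, each cluster shrinks to a point. Hence $\det Q_S\to0$ whenever some $J_m\ge2$. The idle nodes form a $k$-set of determinant $1$. So for small $\tau$, DIVNET has all $J_m\le1$ with probability at least $0.99$.

If $J_m=0$, then $D_m(S)=1/6$. If the only kept node of cluster $m$ is $u_m^*+sb_m$, apply (4) with the unit vector orthogonal to it in the plane of $w_m^*$ and $b_m$. This gives

$$D_m(S)\ge\frac{s^2}{\pi(1+2s^2)}.$$

As $\tau\to0$ we have $s\to1/6$, and the right side tends to $1/(38\pi)>1/120$. Summing over $m$ proves (b). ∎

**Proof of Theorem 6.** Let $d$ be the least power of two that is at least $K$. Take a $d\times d$ Hadamard matrix, repeat each column $N/d$ times, and divide by $\sqrt N$. Use $k+1$ of its rows as the vectors $w_m^*$ and $b_i$ in the proof of Theorem 2. The input coordinates split into $d$ equal classes on which all these vectors are constant. Every coordinate of $u_m^*$ has square $1/(2N)$.

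Fix a mask with at most $kN$ edges, and put $\alpha=1/(2dK)$. Call a node *nearly intact* if it loses at most $\alpha N$ edges, and *damaged* otherwise. Since $(k+1)(1-\alpha)>k$, the set $S$ of nearly intact nodes has size at most $k$. Take $m$ and $y$ from the Claim for $S$, and let $u_i'$ be the point representing node $i$ after masking.

The nodes in $S$ lose at most $N/(2d)$ edges in total. So in each class, a fraction $\beta\ge1/2$ of the coordinates is kept by all of them. Define $y'=y/\beta$ on these coordinates and $y'=0$ on the rest of the class. Then $|y'|^2\le2$, and $y'\cdot z=y\cdot z$ for every $z$ that is constant on classes.

For $i\in S$, the vector $u_i'$ is a multiple of $u_i$ on the support of $y'$, so $y'\cdot u_i'=0$. By (4),

$$D_m(\{u_i':i\in S\})\ge\delta^2/(4\pi).$$

For a damaged node $i$, the restriction of $u_m^*$ to its deleted coordinates is orthogonal to $u_i'$ and has squared length at least $\alpha/2$. By (4), $D_m(\{u_i'\})\ge\alpha/(2\pi)$, so $\Delta_m(\{u_i'\})\ge\alpha/(9\pi)$.

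Add the damaged nodes one at a time using (6), and then apply (7). For any outgoing weights, the GE is at least

$$\frac1{27}\cdot\frac{\delta^2}{4\pi}\Big(\frac{\alpha}{9\pi}\Big)^K .$$

Since $18\delta^2=\epsilon^{1/r}$, the theorem follows. ∎

## Appendix D: Proof of Lemmas

**Lemma 2.** *Let $|X|=n\ge M$. Let $\Delta_1,\dots,\Delta_M:2^X\to[0,\infty)$ be nonincreasing and satisfy (6). For every integer $r\ge1$ there is $S\subseteq X$ with*

$$|S|=M+\lfloor(n-M)/r\rfloor,\qquad\Delta_m(S)\le\Delta_m(X)^{1/r}\ \text{ for all }m.$$

*Proof.* The case $r=1$ is trivial. If the lemma holds for $r_1$ and $r_2$, apply it with $r_1$ and then with $r_2$ inside the selected set. Since $\lfloor\lfloor a/r_1\rfloor/r_2\rfloor=\lfloor a/(r_1r_2)\rfloor$, it holds for $r_1r_2$. We may therefore assume that $r=p$ is prime. Put $k=M+\lfloor(n-M)/p\rfloor$. If $k=n$, take $S=X$, noting that (6) forces $\Delta_m(X)\le1$. So assume $k<n$.

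Call $A\subseteq X$ *$m$-essential* if $\Delta_m(X\setminus A)>\Delta_m(X)^{1/p}$. Supersets of $m$-essential sets are $m$-essential. Any $p$ sets that are $m$-essential have a common element, because otherwise their complements cover $X$ and contradict (6). Suppose the lemma fails. Then every set of size at least $n-k$ is $m$-essential for some $m$.

Let $\mathcal P$ be the set of tuples $\mathbf A=(A_j)_{j\in\mathbb Z_p}$ of subsets of $X$, not all empty, with $\bigcap_jA_j=\emptyset$. Order it by componentwise inclusion. For each $x\in X$, the set $\{j:x\in A_j\}$ is a proper subset of $\mathbb Z_p$. Thus $\mathcal P$ is the face poset of the join of $n$ copies of the boundary of a $(p-1)$-simplex. Its order complex is a sphere of dimension $n(p-1)-1$, on which cyclic shifts act freely.

We give each tuple a shift-invariant *level* and an equivariant *sign* in $\mathbb Z_p$.

1. Suppose no $A_j$ is essential for any $m$. The level is $\sum_j|A_j|$, which lies between $1$ and $p(n-k-1)$. Choose the signs equivariantly on each orbit.
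2. Otherwise, let $m$ be least such that $J=\{j:A_j\text{ is }m\text{-essential}\}$ is nonempty. Then $J\ne\mathbb Z_p$, because $\bigcap_jA_j=\emptyset$. The level is $p(n-k-1)+(m-1)(p-1)+|J|$. The sign is $\sigma(J)$, where $\sigma$ is a fixed equivariant map from nonempty proper subsets of $\mathbb Z_p$ to $\mathbb Z_p$. Such a map exists because $p$ is prime, so shifts act freely on these subsets.

Comparable tuples of the same level have the same sign. In the first case they are equal. In the second they have the same $m$ and nested sets $J$ of equal size.

All levels are at most $L=p(n-k-1)+M(p-1)$. The labeling therefore defines an equivariant simplicial map from the sphere to the join of $L$ copies of the discrete set $\mathbb Z_p$. That join is a free $\mathbb Z_p$-complex of dimension $L-1$.

Dold's theorem [27] states that a sphere with a free $\mathbb Z_p$-action has no equivariant map to a free $\mathbb Z_p$-complex of smaller dimension. Hence $L\ge n(p-1)$. But the definition of $k$ gives $p(k-M+1)\ge n-M+1$, which rearranges to $L\le n(p-1)-1$. This is a contradiction. ∎

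**Lemma 3.** *Let $b_1,\dots,b_q$ be orthonormal and orthogonal to all teacher vectors. Put $\lambda_q=1$ and $\lambda_i=1/(2q)$ for $i<q$. For $\delta>0$ with $18\delta^2\le1$, define*

$$u(t)=u_m^*+\delta\gamma(t),\qquad\gamma(t)=\sum_{i=1}^q\lambda_i(1-t^i)\,b_i .$$

*Let $t_1,\dots,t_n\in(0,1)$ be distinct, and put $c_j=\prod_{l\ne j}\frac{1-t_l}{t_j-t_l}$. If $r\ge1$ is an integer with $n>q(r-1)$, then*

$$\Big\|\phi(u_m^*)-\sum_jc_j\phi(u(t_j))\Big\|^2\le\tfrac12(18\delta^2)^r .$$

*Proof.* On $[0,1]$ we have $|\gamma(t)|\le3/2$, so $|u(t)|^2\le5/8$ and the points are valid nodes. Also $u(1)=u_m^*$.

For a scalar or tensor-valued polynomial $P$, put $\mathcal E(P)=P(1)-\sum_jc_jP(t_j)$. Lagrange interpolation gives $\mathcal E(t^i)=0$ for $i<n$. For $i\ge n$, the divided-difference formula for the remainder gives

$$\mathcal E(t^i)=\prod_j(1-t_j)\sum_{l=0}^{i-n}h_l(t_1,\dots,t_n),$$

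where $h_l$ is the complete homogeneous symmetric polynomial of degree $l$. Since $\sum_{l\ge0}h_l=\prod_j(1-t_j)^{-1}$, we have $0\le\mathcal E(t^i)\le1$ for all $i$.

The norms of the coefficients of $\gamma$ sum to at most $2\sum_i\lambda_i\le3$. Hence $|\mathcal E(\gamma^{\otimes j})|\le3^j$. Moreover $\mathcal E(\gamma^{\otimes j})=0$ for $j<r$, because the degree $qj$ is less than $n$.

Expand $u(t)^{\otimes\ell}$ according to which positions hold $\delta\gamma(t)$. Different choices of positions give orthogonal tensors, since $u_m^*$ is orthogonal to every $b_i$. Using $|u_m^*|^2=1/2$,

$$\big|\mathcal E(u^{\otimes\ell})\big|^2\le\sum_{j\ge r}\binom\ell j2^{-(\ell-j)}(9\delta^2)^j=2^{-\ell}\sum_{j\ge r}\binom\ell j(18\delta^2)^j\le(18\delta^2)^r .$$

Substituting in (3) and using $\sum_\ell a_\ell=1/2$ proves the lemma. ∎
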